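# Kernel Machines and the Exponential Cost of Fitting Boolean Formulae

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial kernel gives an efficiently computable lower bound on the number of terms in any disjunctive normal form (DNF) that fits a training set. We prove that no efficient method can be guaranteed to improve this bound by a factor $1+\delta$, even when it is exponentially loose, unless SAT has subexponential algorithms. Training sets of size $m$ that fit a DNF with at most $\log m$ terms cannot be told from those on which every real polynomial, every vote of decision trees and every machine from a wide class of kernels has regularized risk at least $m^{1-\delta}$. Consequently, learning $s$-term DNF on $n$ attributes by polynomials has complexity $n^{s/\mathrm{polyloglog}\, n}$, for $s$ as large as $n^{1/\mathrm{polyloglog}\, n}$. The classical upper bound is $n^{O(s)}$.

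## 1 Introduction

How much can an efficient algorithm find out about the smallest logical formula that fits a set of data? Kowalczyk, Smola and Williamson [14] proposed to relax formulae to real polynomials, to optimize over these with a kernel, and to read off lower bounds. Their experiments also compare these bounds with sparse polynomials found by greedy search. This raises two questions. Can another efficient test certify much more than a kernel does? And if a short formula exists, can we find a reasonably short polynomial, or a kernel with a reasonably large margin?

We show that in the worst case both answers are negative, with an exponential gap that is close to the largest possible. The polynomials may have any degree and arbitrary real coefficients. Both their terms and the kernel may be chosen after seeing the data.

Section 2 describes a kernel test for formula size and constructs a set of patterns that no polynomial of low degree separates. Section 3 introduces two regularized risks. Section 4 hides the patterns in a constraint satisfaction problem, proves the main results (Theorems 8 and 9), and compares them with earlier hardness results. Section 5 discusses boosting and the limits of the method. Apart from textbook facts, the proofs rely only on the PCP theorems of [6, 7].

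## 2 Polynomial Representations and Their Degree

Let $\mathbf B=\{0,1\}$. A training set $S$ is a sequence of $m$ pairs $(\mathbf x_i,y_i)\in\mathbf B^n\times\{\pm1\}$. A *term* is a product of literals $x_j$ and $1-x_j$, and a *polynomial* is a real linear combination of terms. We write $\mathrm{size}(f)$ for the least number of terms in an expansion of $f$, and

$$\mathrm{err}(f):=\#\{i \mid y_if(\mathbf x_i)\le 0\}.$$

Let $\mathrm{dnf}(S)$ be the least number of terms in a DNF consistent with $S$. Let $\deg(S)$ be the least degree of a polynomial with $\mathrm{err}(f)=0$. Both are infinite if $S$ is contradictory.

The next lemma combines the kernel of [14] with a standard observation that goes back to Valiant [19]; see also [10].

**Lemma 1 (Kernel Test)** *The number $\deg(S)$ is computable in time polynomial in $m$ and $n$, and $\deg(S)\le\mathrm{dnf}(S)$. If it is finite, some polynomial of size at most $(n+1)^{\deg(S)}$ makes no errors.*

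**Proof** Map $\mathbf x$ to the vector of all terms with at most $d$ literals. The resulting kernel is

$$k_d(\mathbf x,\mathbf x')=\sum_{j=0}^d\binom{n-\mathrm{dist}(\mathbf x,\mathbf x')}{j},\tag{1}$$

where dist is Hamming distance. The restrictions to $S$ of the polynomials of degree at most $d$ form the column space of the Gram matrix of $k_d$. Hence a linear program in $m$ variables decides whether $\deg(S)\le d$.

Suppose that a DNF with $s$ terms fits $S$, and let $v_j(\mathbf x)$ count the false literals in its $j$-th term. Then $1-2\prod_jv_j$ has degree at most $s$ and makes no errors. Finally, there are at most $(n+1)^d$ multilinear monomials of degree at most $d$. ∎

The hard training sets will be built from a gap version of the function of Minsky and Papert [16]. Degree bounds for such gap compositions were proved in [2]. We give a direct proof of the form we need, using a variant of Špalek's dual polynomial [18].

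Let $1\le d<s$ and $w=9s^3$. A *pattern* is a matrix $b\in\mathbf B^{s\times w}$ of one of two kinds. It has label $y(b)=+1$ if at most $d$ of its rows are nonzero, and label $y(b)=-1$ if all of its rows are nonzero.

**Lemma 2 (Hard Patterns)** *In time $2^{O(s^4)}$ one can compute a set $\mathcal P$ of at most $s^{8s}$ patterns, and weights $\beta_b>0$ summing to 1, such that*

$$\sum_{b\in\mathcal P}\beta_b\,y(b)\,Q(b)=0\quad\text{for every polynomial } Q \text{ of degree at most } d.\tag{2}$$

**Proof** Choose a prime $P\in[s,2s]$. Put $a=8s+1$ and $Z=\{0,1\}\cup\{ai^2\mid 1\le i\le d\}$, a subset of $\{0,\dots,w\}$. For $z\in Z$ let $\omega(z)$ be proportional to $\prod_{z'\in Z\setminus\{z\}}(z-z')^{-1}$, scaled so that $\omega(0)=1$. This is a divided difference on $d+2$ nodes, so it annihilates univariate polynomials of degree at most $d$. Moreover $\omega(1)<0$, and

$$|\omega(ai^2)|=\frac1{ai^2-1}\prod_{j\ne i}\frac{j^2}{|i^2-j^2|}=\frac{1}{ai^2-1}\cdot\frac{2\,(d!)^2}{(d-i)!\,(d+i)!}\le\frac1{4si^2}.$$

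These numbers sum to at most $1/(2s)\le1/P$.

Normalize the positive and negative parts of $\omega$ to probability distributions $\mu_+$ and $\mu_-$. Their first $d$ moments agree, $\mu_-(0)=0$, and $\mu_+(0)\ge1-1/P$. So there is a distribution $\mu'$ with

$$\mu_+=(1-1/P)\,\delta_0+(1/P)\,\mu',$$

where $\delta_0$ is the point mass at zero. Regard each of these as a distribution on $\mathbf B^w$ by drawing a uniform vector of the given Hamming weight. The mean of a multilinear monomial of degree $j$ at weight $z$ is $\binom zj/\binom wj$. Hence $\mu_+$ and $\mu_-$ give the same mean to every monomial of degree at most $d$.

Draw a negative pattern by taking independent rows from $\mu_-$. To draw a positive pattern, choose a uniform monic polynomial $\varphi$ of degree $d$ over $\mathbb F_P$. Draw row $j$ independently from $\mu'$ if $\varphi(j)=0$, and set it to zero otherwise. At most $d$ rows are then nonzero.

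Any $d$ values of $\varphi$ are independent and uniform, so any $d$ rows of the positive pattern are independent with law $\mu_+$. Therefore the vector $\Phi(b)$ of all monomials of degree at most $d$ has the same mean on positive and negative patterns.

Thus 0 is a convex combination of the vectors $y(b)\Phi(b)$. By Carathéodory's theorem, $(sw+1)^d+1\le s^{8s}$ of them suffice. They can be found as a basic solution of a linear program with at most $2^{sw}$ variables. ∎

## 3 Kernels and Regularized Risk

**Sparse Polynomials** The first risk is the cost complexity of CART [3], extended from trees to all polynomials:

$$\mathcal R_{\rm pol}(S):=\min_f\,\big[\mathrm{size}(f)+\mathrm{err}(f)\big].$$

**Learned Kernels** A *product function* is a map $g(\mathbf x)=\prod_ig_i(x_i)$ with $g_i:\mathbf B\to\mathbb C$ and $|g_i|\le1$. Let $\mathcal K$ be the convex hull of the kernels $\mathrm{Re}\,[g(\mathbf x)\overline{g(\mathbf x')}]$, where $g$ ranges over product functions.

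This class contains the kernel formed from any weighted set of terms with total weight 1. By Bochner's theorem it contains every continuous translation invariant kernel on $\mathbb R^n$ with unit diagonal, such as a Gaussian with arbitrary covariance. Applied to $\mathbb Z_2^n$, the same theorem shows that it contains the kernels of [14], normalized to unit diagonal, for all degrees and complexity weights.

The second risk is the soft margin risk under the best such kernel:

$$\mathcal R_{\rm ker}(S):=\inf_{k\in\mathcal K}\ \inf_{f\in\mathcal H_k}\Big[\|f\|^2_{\mathcal H_k}+\sum_{i=1}^m[1-y_if(\mathbf x_i)]_+^2\Big].$$

Here $\mathcal H_k$ is the reproducing kernel Hilbert space of $k$, and $[\xi]_+=\max(0,\xi)$.

Both risks are at most $m$, as $f=0$ shows. If terms $T_1,\dots,T_s$ form a consistent DNF, take $f=-1+2\sum_jT_j$ and $k(\mathbf x,\mathbf x')=\big(1+2\sum_jT_j(\mathbf x)T_j(\mathbf x')\big)/(2s+1)$. This gives

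$$\mathcal R_{\rm pol}(S)\le \mathrm{dnf}(S)+1,\qquad \mathcal R_{\rm ker}(S)\le(2\,\mathrm{dnf}(S)+1)^2.\tag{3}$$

In the other direction we use the dual bound of [14, Theorem 4], applied to all of $\mathcal K$ at once.

**Lemma 3** *Let $\alpha_i\ge0$ with $\sum_i\alpha_i=1$. If $|\sum_i\alpha_iy_ig(\mathbf x_i)|\le\rho$ for every product function $g$, then $\mathcal R_{\rm ker}(S)\ge1/(\rho^2+\|\vec\alpha\|^2)$.*

**Proof** Fix $k\in\mathcal K$ and let $f_\alpha=\sum_i\alpha_iy_ik(\mathbf x_i,\cdot)$. Then $\|f_\alpha\|^2$ is an average of numbers $|\sum_i\alpha_iy_ig(\mathbf x_i)|^2$, so it is at most $\rho^2$. For $f\in\mathcal H_k$ put $\xi_i=[1-y_if(\mathbf x_i)]_+$. By Cauchy–Schwarz,

$$1\le\langle f,f_\alpha\rangle+\langle\vec\xi,\vec\alpha\rangle\le\big(\|f\|^2+\|\vec\xi\|^2\big)^{1/2}\big(\rho^2+\|\vec\alpha\|^2\big)^{1/2}.\qquad∎$$

## 4 Hardness Bounds

We plant the patterns of Lemma 2 among many attributes, some of which carry random noise. A satisfying assignment of a constraint system allows one term to inspect a whole row of the pattern while avoiding the noise. If no assignment is good, a term that inspects many entries is destroyed by the noise, and only terms of low degree remain. The use of random restrictions to turn size into degree follows Krause and Pudlák [15]. Here the restriction has this effect only when the system is unsatisfiable.

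**Constraint Systems** A system $\Psi$ has $C$ constraints over an alphabet $\Sigma$. Each constraint $c$ names $q$ distinct variables and a set of accepted assignments to them, called its *views*. It has at most $V:=|\Sigma|^q$ views. Let $\mathrm{val}(\Psi)$ be the largest fraction of constraints satisfied by one assignment. Let $\pi(u)$ be the probability that a random variable of a random constraint is $u$.

The following list argument is standard; compare Dinur and Safra [8].

**Lemma 4** *Suppose $\mathrm{val}(\Psi)\le G^{-q}$. Select at least a fraction $\theta>0$ of the constraints, and one view for each. Let $\Lambda_u$ be the set of values that the selected views give to $u$. Then $\sum_u\pi(u)|\Lambda_u|\ge\theta^2G/4$.*

**Proof** Call the sum $\lambda$. By Markov's inequality, at least a fraction $\theta/2$ of all constraints are selected and have average list size at most $2\lambda/\theta$. Give each $u$ an independent uniform value from $\Lambda_u$, or any value if $\Lambda_u$ is empty. By the inequality of arithmetic and geometric means, each of these constraints is satisfied with probability at least $(\theta/2\lambda)^q$. Hence $(\theta/2)(\theta/2\lambda)^q\le G^{-q}$, which implies the claim. ∎

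**The Construction** Fix integers $s,J\ge2$, $\Gamma$ and $n$ such that

$$\Gamma\ge9s^4,\qquad n\ge4CV^4\Gamma^{31},\qquad N:=\Gamma^s\ge24n.\tag{4}$$

Take $\mathcal P$ from Lemma 2 with $d=s-\lceil s/J\rceil$, and put

$$h=\lfloor s/4\rfloor,\quad \eta=\Gamma^{-9},\quad p=\Gamma^{-4J},\quad L=V^2\Gamma^{21},\quad M=4V^3\Gamma^{30}.$$

Since $sw\le\Gamma$ and $\Gamma\ge144$, we have

$$2h\le d,\qquad (sw\eta)^{h+1}\le N^{-2},\qquad \exp(-2\Gamma^2)\le N^{-2}.\tag{5}$$

A *cell* is a position $(j,\tau)\in[s]\times[w]$ of the pattern. There is one attribute $(j,\tau,r,c,v)$ for every cell $(j,\tau)$, copy $r\in[M]$, constraint $c$ and view $v$ of $c$. The attributes sharing $(j,\tau,r,c)$ form a *block*. There are at most $swMCV\le n$ attributes, and we add constant zero attributes to reach $n$. Noise indexed by labels, and replicated attributes, also appear in the reductions of [10, 11].

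---

**Algorithm 1** Random embedding $e:\mathbf B^{s\times w}\to\mathbf B^n$

---

1. For each row $j$, variable $u$ and value $\sigma\in\Sigma$, *mark* $(u,\sigma)$ in row $j$ independently with probability $p\,\pi(u)$.
2. For each cell, choose one of its $MC$ blocks uniformly and independently. Call it the *signal* of the cell.
3. Call $(j,\tau,r,c,v)$ *noisy* if it lies in no signal and some pair $(u,v(u))$ is marked in row $j$. Draw an independent fair bit for each noisy attribute.
4. In $e(b)$, all attributes in the signal of $(j,\tau)$ equal $b_{j\tau}$, the noisy attributes equal their bits, and all others are 0.

---

Draw $t=2nN$ independent embeddings $e_1,\dots,e_t$. The training set $S$ consists of the pairs $(e_i(b),y(b))$ for $i\le t$ and $b\in\mathcal P$.

**Lemma 5 (Few Signals or Much Noise)** *Suppose $\mathrm{val}(\Psi)\le\Gamma^{-15Jq}$, and fix a set $A$ of attributes. With probability at least $1-N^{-2}$ over steps 1 and 2, either $A$ meets at most $h$ signals or $A$ contains at least $L$ noisy attributes.*

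**Proof** Assume first that in every cell $A$ meets at most a fraction $\eta$ of the blocks. The signals are independent, so $A$ meets more than $h$ of them with probability at most $(sw\eta)^{h+1}\le N^{-2}$.

Otherwise, fix a cell $(j,\tau)$ in which $A$ meets more than a fraction $\eta$ of the blocks. For at least a fraction $\eta/2$ of the constraints $c$, it meets at least $\eta M/2$ of the $M$ blocks belonging to $c$. For each such $c$ select a view $v_c$ with $(j,\tau,r,c,v_c)\in A$ for at least $\eta M/(2V)=2L$ copies $r$.

Apply Lemma 4 with $\theta=\eta/2$ and $G=\Gamma^{15J}$. The probability that no pair $(u,\sigma)$ with $\sigma\in\Lambda_u$ is marked in row $j$ is at most

$$\exp\Big(-p\sum_u\pi(u)|\Lambda_u|\Big)\le\exp(-\Gamma^{11J-18}/16)\le\exp(-\Gamma^4/16)\le N^{-2}.$$

If such a pair is marked, it comes from a selected view $v_c$. At most one of the corresponding $2L$ or more attributes of $A$ lies in a signal, and the rest are noisy. ∎

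**Lemma 6** *Under the same hypothesis, every term $T$ and every product function $g$ satisfy*

$$\Pr_e\,[\,T\circ e\text{ has degree}>d\,]\le2N^{-2},\tag{6}$$

$$\Big|\mathbb E_e\sum_{b\in\mathcal P}\beta_b\,y(b)\,g(e(b))\Big|\le3N^{-2}.\tag{7}$$

**Proof** For (6), apply Lemma 5 to the set $A$ of attributes occurring in $T$. If $A$ meets at most $h$ signals, then $T\circ e$ depends on at most $h\le d$ entries of $b$. If $A$ contains $L$ noisy attributes, then $T\circ e$ vanishes identically, except with probability $2^{-L}\le N^{-2}$ over their bits.

For (7), let $\gamma=\eta/V$ and apply Lemma 5 to $A=\{i : |g_i(1)-g_i(0)|>\gamma\}$. Fix the outcome of steps 1 and 2. Averaging over the noise bits turns $g(e(b))$ into

$$\kappa\prod_{\text{cells } z}(a_z+\Delta_zb_z),\tag{8}$$

where $\kappa$ does not depend on $b$, and $|\kappa|$, $|a_z|$ and $|a_z+\Delta_z|$ are at most 1.

Suppose that $A$ contains $L$ noisy attributes. By the parallelogram law, each of them contributes to $\kappa$ a factor of modulus $|g_i(0)+g_i(1)|/2\le(1-\gamma^2/4)^{1/2}$. Hence

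$$|\kappa|\le\exp(-\gamma^2L/8)=\exp(-\Gamma^3/8)\le N^{-2}.$$

Suppose instead that $A$ meets at most $h$ signals. A cell whose signal misses $A$ has $|\Delta_z|\le V\gamma=\eta$, by telescoping over the signal. Expand the product over these cells and discard the monomials of degree greater than $h$. This changes (8) by at most $\sum_{i>h}(sw\eta)^i\le2N^{-2}$. What remains has degree at most $2h\le d$, so it is annihilated by (2).

In both cases the conditional expectation of the sum in (7) has modulus at most $2N^{-2}$. The exceptional event of Lemma 5 contributes at most $N^{-2}$. ∎

**Theorem 7 (Reduction)** *Assume (4). The set $S$ can be generated in time $2^{O(s^4)}N^{O(1)}$. It satisfies $2nN\le m\le2nNs^{8s}$ and $\deg(S)>(1-1/J)s$. With probability at least $0.9$:*

*(a) If $\Psi$ is satisfiable, then $\mathrm{dnf}(S)\le s$.*

*(b) If $\mathrm{val}(\Psi)\le\Gamma^{-15Jq}$, then every polynomial of size at most $N$ makes at least $nN$ errors. Moreover $\mathcal R_{\rm pol}(S)\ge N$ and $\mathcal R_{\rm ker}(S)\ge N/(17\ln N)$.*

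**Proof** The bounds on time and on $m$ follow from Lemma 2. Each coordinate of $e(b)$ is a constant or an entry of $b$, so composition with $e$ does not raise the degree. By (2), whenever $f\circ e_i$ has degree at most $d$, the polynomial $f$ errs on some point $e_i(b)$. In particular $\deg(S)\ge d+1>(1-1/J)s$.

*(a)* Let $\zeta$ satisfy $\Psi$, and define

$$T_j=\prod_{\tau,r,c}\big(1-x_{(j,\tau,r,c,\zeta|_c)}\big),\qquad j=1,\dots,s.$$

Every block in row $j$ contains an attribute of $T_j$. So $T_j(e(b))=0$ whenever row $j$ of $b$ is nonzero, and $T_1\vee\dots\vee T_s$ rejects all negative points.

Call row $j$ *spoiled* if some pair $(u,\zeta(u))$ is marked in it. Rows are spoiled independently, each with probability at most $p$. If row $j$ of $b$ is zero and is not spoiled, then $T_j(e(b))=1$. A positive pattern has at least $\lceil s/J\rceil$ zero rows. The DNF therefore accepts all positive points of an embedding unless that many rows are spoiled. This has probability at most $2^sp^{s/J}\le N^{-3}$, and $tN^{-3}<0.1$.

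*(b)* Call $e_i$ *bad* for a term $T$ if $T\circ e_i$ has degree greater than $d$. By (6), a fixed term has $n$ or more bad embeddings with probability at most $(2tN^{-2})^n\le6^{-n}$. There are $3^n$ nonzero terms, so with probability at least $1-2^{-n}$ each has fewer than $n$.

If $\mathrm{size}(f)\le N$, at least $t-nN=nN$ embeddings are then bad for none of the terms of $f$. Each of these contributes an error, whatever the coefficients are. This also gives $\mathcal R_{\rm pol}(S)\ge N$.

For the kernel risk, give the point $e_i(b)$ the weight $\beta_b/t$, so that $\|\vec\alpha\|^2\le1/N$. Put

$$\chi(g)=\frac1t\sum_{i=1}^t\sum_{b\in\mathcal P}\beta_b\,y(b)\,g(e_i(b)).$$

By (7) and Hoeffding's inequality, a fixed product function has $\mathrm{Re}\,\chi(g)>3N^{-2}+3\sqrt{(\ln N)/N}$ with probability at most $N^{-9n}$.

Round the real and imaginary parts of all $g_i(0)$ and $g_i(1)$ towards zero, to multiples of $1/(2nN)$. This changes $g$ by at most $1/N$ and leaves at most $(4nN+1)^{4n}\le N^{8n}$ product functions. Product functions are also closed under multiplication by a phase. So with probability at least $1-N^{-n}$, all of them satisfy

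$$|\chi(g)|\le N^{-1}+3N^{-2}+3\sqrt{(\ln N)/N}\le4\sqrt{(\ln N)/N}.$$

Lemma 3 completes the proof. ∎

**Limits of Efficient Tests** We use the following assumption, which is implied by the randomized Exponential Time Hypothesis.

**(H)** No bounded-error randomized algorithm decides SAT instances of length $\nu$ in time $2^{\nu^{o(1)}}$.

We also need the theorem of Dinur, Harsha and Kindler [7, Theorem 1.4]. For some constants $c_1\ge1$ and $c_2>0$, a SAT instance of length $\nu$ can be mapped in polynomial time to a system of $\nu^{O(1)}$ efficiently checkable constraints with $q\le(\log\log\nu)^{c_1}$ and $|\Sigma|\le\nu$. The system is satisfiable if the instance is, and otherwise has value at most $\nu^{-c_2}$. Dummy variables make all arities equal. From now on let

$$\ell=\ell(n):=(\log\log n)^{2c_1+1}.$$

Call an integer function $s=s(n)$ *admissible* if it is computable in time $n^{O(1)}$ and $\ell^2\le s\le n^{1/\ell^2}$ for large $n$.

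**Theorem 8** *Assume (H). Let $0<\delta<1$ and let $s$ be admissible. Consider training sets with $m\ge n^{s/\ell}$ and $\deg(S)>(1-\delta)s$. No randomized polynomial time algorithm distinguishes the two cases*

$$\mathrm{dnf}(S)\le s\qquad\text{and}\qquad\min\{\mathcal R_{\rm pol}(S),\mathcal R_{\rm ker}(S)\}\ge m^{1-\delta}.$$

**Proof** Given a SAT instance of large length $\nu$, form the system above and write $z=\log\log\nu$. Set

$$n=\nu^{\lceil5z^{c_1}\rceil},\qquad\Gamma=\lceil n^{1/\ell}\rceil,\qquad J=\lceil1/\delta\rceil.$$

Since $\ell\ge z^{2c_1+1}$, we have $\log\Gamma=O(z^{-c_1-1}\log\nu)$. Thus $\Gamma^{15Jq}=\nu^{o(1)}$, and unsatisfiable instances meet the hypothesis of Theorem 7(b). Also $4CV^4\Gamma^{31}\le\nu^{4z^{c_1}+O(1)}\le n$.

The bound $s\le\Gamma^{1/\ell}$ gives $9s^4\le\Gamma$ and $s^{8s}\le N^{8/\ell}$. The bound $s\ge\ell^2$ gives $n\le N^{1/\ell}$. Hence (4) holds, and

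$$n^{s/\ell}\le N\le m\le N^{1+o(1)}.$$

In particular $N/(17\ln N)\ge m^{1-\delta}$. By Theorem 7, an algorithm distinguishing the two cases would decide SAT with bounded error in time $2^{O(s^4)}N^{O(1)}=2^{O(\Gamma)}=2^{\nu^{o(1)}}$. ∎

In Theorem 8 we have $s\le\ell\log m/\log n\le\log m$ for large $n$. By (3), both risks are polylogarithmic in $m$ in the first case, and they are nearly maximal in the second. So neither can be approximated within $m^{1-\delta}$ for any $\delta>0$.

Now take any polynomial time computable lower bound on $\mathrm{dnf}(S)$. It must be at most $s$ on infinitely many training sets of the second kind, since otherwise it would distinguish the cases. On these sets it exceeds the kernel bound $\deg(S)$ by a factor of at most $1/(1-\delta)$, although the true value is at least $m^{1-\delta}-1$.

The gap itself is also nearly optimal. Lemma 1 distinguishes $\mathrm{dnf}(S)\le s$ from $\mathcal R_{\rm pol}(S)>(n+1)^s$ in polynomial time, so only a factor $O(\ell)$ in the exponent is left open.

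**Bounds on Learning** A *polynomial-output learner* is a distribution-free PAC algorithm, with error $\epsilon$ and confidence $0.9$, that lists the terms and rational coefficients of a polynomial and predicts by its sign. Ties are given a fixed label. Lemma 1 and linear programming give such a learner for $s$-term DNF with running time $n^{O(s)}\mathrm{poly}(1/\epsilon)$.

**Theorem 9** *(a) Assume (H) and let $s$ be admissible. No polynomial-output learner for $s$-term DNF runs in time $n^{s/(2\ell)}\,\mathrm{poly}(1/\epsilon)$.*

*(b) Assume only $\mathrm{NP}\ne\mathrm{RP}$, and let $\gamma>0$. No polynomial-output learner for $(\log n)^\gamma$-term DNF runs in time $\mathrm{poly}(n,1/\epsilon)$.*

**Proof** *(a)* Generate $S$ as in Theorem 8, with $J=2$. Run the learner on the uniform distribution over $S$ with $\epsilon=s^{-8s}/4=N^{-o(1)}$. Stop it at its time bound, which is at most $N^{1/2+o(1)}$. Accept if it has produced a hypothesis with error at most $\epsilon$ on $S$.

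In case (a) of Theorem 7 we accept with probability at least $0.9$. In case (b), any output has fewer than $N$ terms, and one more small constant term removes ties. Its error is then at least $nN/m\ge2\epsilon$, so we reject. This contradicts (H).

*(b)* We may assume $\gamma<1/4$. By [6], restated as [7, Theorem 1.5], SAT reduces in polynomial time to systems with $q=O(1)$ and $|\Sigma|\le\nu$ that are either satisfiable or have value at most $2^{-(\log\nu)^{1-\gamma/2}}$. Take $J=2$, let $n$ be a sufficiently large fixed power of $\nu$, and put

$$\Gamma=\big\lfloor2^{(\log\nu)^{1-\gamma/2}/(30q)}\big\rfloor,\qquad s=\lceil K\log n/\log\Gamma\rceil$$

for a constant $K\ge2$. Then $s=O((\log n)^{\gamma/2})$ and $n^K\le N\le n^{K+1}$. Condition (4) holds, and both $2^{O(s^4)}$ and $s^{8s}$ are $n^{o(1)}$. Choose $K$ larger than the exponent of the learner's running time. The argument for (a) then puts SAT in BPP, which implies $\mathrm{NP}=\mathrm{RP}$. ∎

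The closest earlier work under worst-case assumptions is that of Alekhnovich et al. [1], who exclude polynomial time learning of DNF by DNF and by unions of halfspaces. Koch, Strassle and Tan [13] give a mildly superpolynomial bound for DNF hypotheses. Khot and Saket [11] and Ghoshal and Saket [10] treat two-term targets and hypotheses built from a constant number of terms or halfspaces. Average-case and cryptographic assumptions exclude polynomial time learning by arbitrary hypotheses [4, 5, 20]. None of these results gives an exponent that grows almost linearly in $s$.

The unconditional bounds of [16, 17] concern features fixed before the data are seen. They do not apply to a learner that selects its own terms, since $s+1$ well chosen terms always suffice.

## 5 Discussion

**Boosted Decision Trees** A weighted vote of decision trees, with arbitrary real values at the leaves, is a polynomial with one term per leaf. Theorems 8 and 9 therefore apply to boosting, to random forests and to greedy selection of monomials, however the weights are fitted. When the *target* is a single tree with $s$ leaves, a consistent tree can be found in time $m\,n^{O(\log s)}$ [9]. Trees and DNF share one kernel formalism in [14], but under (H) the exponents needed to fit them by polynomials are exponentially far apart.

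**Scope** The learning bound uses the small error $\epsilon=s^{-O(s)}$ and says nothing about constant error. For general kernels we bound the regularized risk, and not the number of support vectors when coefficients are unrestricted. In terms of $n$ alone, Theorem 9 gives $\exp(n^{1/\mathrm{polyloglog}\,n})$ for DNF with at most $n$ terms. This falls short of the upper bound $2^{\tilde O(n^{1/3})}$ of Klivans and Servedio [12]. The factor $\ell$ comes entirely from the PCP. Under the sliding scale conjecture (see [7]) one could take $\Gamma=n^{\Omega(1)}$ in Theorem 7, and the gap would be $s$ against $n^{\Omega(s)}$.

**Conclusion** One family of linear programs with the kernel (1) certifies a lower bound on formula size and finds a polynomial whose size is exponential in that bound. Under (H), neither guarantee can be substantially improved in the worst case, whether by another test, by selecting terms or by growing ensembles of trees. Learning the kernel does not give a useful margin guarantee either.
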